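# The error of surface interpolation at Hammersley points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study minimal norm (equivalently, Bayesian) interpolation at $N$ Hammersley points in the $d$-fold tensor product of $W_2^m[0,1]$, for fixed integers $d\ge2$ and $m\ge1$. Micchelli and Wahba conjectured that the squared error has the optimal order $((\log N)^{d-1}/N)^{2m}$. We ask for the whole spectrum of the error covariance, and show that for $\nu\le N$ its $\nu$th eigenvalue is $(\nu N)^{-m}$, up to constants and a power of $\log 2\nu$.

The worst squared error therefore has exact order $N^{-m}$ in every dimension, and the conjecture is false. For $m\ge2$ the integrated mean square error has the same order.

For $d=2$, with the usual norms and no boundary conditions, we find the asymptotic constants. They are given by the spectrum of $(-\partial_u^2)^m+(-\partial_v^2)^m$, suitably weighted, on Chamanara's translation surface of infinite genus.

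## 1. Introduction.

A surface observed on a design $T_N\subset T=[0,1]^d$ is known only up to a function vanishing on $T_N$. We want to know how many smooth functions of this kind there are, and what they look like, for the Hammersley design
$$T_N=\{(n/N,\phi_{p_1}(n),\dots,\phi_{p_{d-1}}(n)):0\le n<N\}.$$
Here $d\ge2$, $N\ge2$, the $p_i$ are fixed distinct primes, and $\phi_p(\sum n_jp^j)=\sum n_jp^{-j-1}$ reverses the digits in base $p$.

Let $m\ge1$ be an integer. Let $H_Q$ be a closed subspace of $W_2^m[0,1]$ containing $C_c^\infty(0,1)$, with an equivalent Hilbert norm and reproducing kernel $Q$. Periodic and other boundary conditions are thus allowed. Put $H_K=\otimes^dH_Q$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its kernel $K$. Norms and inner products without subscripts are those of $L_2$. The constants $c,C>0$ depend only on the space and the primes.

Let $P_Ng$ be the minimal norm interpolant to $g$, and let $Z_N=\{f\in H_K:f|_{T_N}=0\}$. In the Bayesian view, $g$ is a centered Gaussian field with covariance $K$, and the covariance of $g-P_Ng$ is the reproducing kernel of $Z_N$. Call its eigenvalues $\mu_1\ge\mu_2\ge\cdots$. In the deterministic view they are the max-min values of $\|f\|^2/\|f\|_K^2$ on $Z_N$. They determine both design criteria of Micchelli and Wahba [10]:
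$$J(T_N)=E\|g-P_Ng\|^2=\sum_\nu\mu_\nu,\qquad \sup_{g=K\rho,\ \|\rho\|\le1}\|g-P_Ng\|_K^2=\mu_1 .$$

Every design has $\mu_\nu\ge\lambda_{N+\nu}$, and $\lambda_N\asymp((\log N)^{d-1}/N)^{2m}$. Section 4 of [10] conjectures that the Hammersley design attains this rate. Other designs are now known to do so. Dolbeault, Krieg and Ullrich [4] proved their existence. Käßemodel, Neumayer and Ullrich [8] constructed them for periodic spaces, using in the plane a sparse grid together with scaled Hammersley sets.

For integration lattices in the periodic space, Byrenheid, Kämmerer, Ullrich and Volkmer [2] proved $\mu_1\ge cN^{-m}$, which is sharp up to logarithms. The reason is that two exponentials of low frequency agree on a lattice. The corresponding coincidences on a Hammersley set involve step functions, which do not belong to $H_K$. We know of no earlier determination of the rate for these points.

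*Theorem 1. For $1\le\nu\le N$,*
$$c\,(\nu N)^{-m}\le\mu_\nu\le C\,(\nu N)^{-m}(\log2\nu)^C,$$
*and the upper bound holds for all $\nu$. In particular $\mu_1\asymp N^{-m}$, and $J(T_N)\asymp N^{-m}$ if $m\ge2$.*

By uniform boundedness, for any positive $\epsilon_N\to0$ there is a single $g=K\rho$ with $\|g-P_Ng\|_K^2\ge\epsilon_NN^{-m}$ infinitely often. So the conjecture also fails for individual functions. Nor can the design be repaired cheaply: after any $\nu<N$ further observations, the worst squared error is still at least $\mu_{\nu+1}$. For $m=1$ we obtain $J(T_N)=N^{-1}(\log N)^{O(1)}$, but do not determine the power.

For $d=2$ more can be said. Write $p=p_1$. Let $v\mapsto v^+$ translate $[1-p^{-j},1-p^{-j-1})$ onto $[p^{-j-1},p^{-j})$ for each $j\ge0$, so that $\phi_p(n)^+=\phi_p(n+1)$. In the unit square, glue $(1,v)$ to $(0,v^+)$ and $(u,1)$ to $(u^+,0)$. The result is Chamanara's surface [3].

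Let $\partial_u,\partial_v$ be the generators in $L_2$ of its horizontal and vertical flows. For $\gamma>0$, let $\sigma_1(\gamma)\le\sigma_2(\gamma)\le\cdots$ be the eigenvalues of the form
$$\gamma^m\|\partial_u^mF\|^2+\gamma^{-m}\|\partial_v^mF\|^2,\qquad F\in\operatorname{dom}\partial_u^m\cap\operatorname{dom}\partial_v^m,\quad\int F=0. \tag{1.1}$$
They are positive and continuous, and $\sigma_k(p^2\gamma)=\sigma_k(\gamma)$.

*Theorem 2. Let $d=2$ and $H_Q=W_2^m[0,1]$, with $\|h\|_Q^2=\|h^{(m)}\|^2+B(h,h)$ for a form $B$ bounded on $C^{m-1}[0,1]$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $Q$. Let $\tau_1(\gamma)\ge\tau_2(\gamma)\ge\cdots$ list the numbers*
$$\frac{2\sqrt{\kappa_i\kappa_j}}{\sigma_k\big(\gamma(\kappa_i/\kappa_j)^{1/(2m)}\big)},\qquad i,j,k\ge1 .$$
*Then $N^m\mu_\nu=\tau_\nu(N)+o(1)$ for each fixed $\nu$ as $N\to\infty$. In particular*
$$\mu_1\sim\frac{2\kappa_1}{\sigma_1(N)}\,N^{-m}.$$
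*If $m\ge2$, then also $N^mJ(T_N)=\sum_\nu\tau_\nu(N)+o(1)$.*

For $m=1$ and $N=p^{2a}$, the constant is $2\kappa_1$ divided by the spectral gap of the Laplacian on the surface.

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorem 2. Section 5 shows that optimal quadrature at these points suffers a similar loss.

## 2. Lower bounds for Hammersley designs.

Write $p=p_1$ and $\phi=\phi_p$, and let $x,y$ be the first two coordinates. Let $M$ be the least power of $p$ with $M^2\ge N$, and put $M'=N/M$. Then $M'\le M$, and both are of order $\sqrt N$.

Write $n<N$ as $r+Mk$ with $0\le r,k<M$. The integer $l=M\phi(r)$ satisfies $\phi(l)=r/M$, and at the $n$th design point
$$M'x=k+\phi(l),\qquad My=l+\phi(k). \tag{2.1}$$
For $F\in C_c^\infty((0,1)^2)$, the functions
$$f_1(x)=F(\{M'x\},\phi\lfloor M'x\rfloor),\qquad f_2(y)=F(\phi\lfloor My\rfloor,\{My\}) \tag{2.2}$$
are smooth. By (2.1) they agree on $T_N$.

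*Proof of the lower bound in Theorem 1.* Fix a nonzero $\beta\in C_c^\infty(0,1)$ of mean zero. For a power $b\le M$ of $p$, take
$$F(u,v)=b\sum_{0\le i,j<b}c_{ij}\,\beta(bu-i)\beta(bv-j).$$
Let $I=[p^{-2},2p^{-2}]$. Let $\omega$ be a fixed product of functions in $C_c^\infty(0,1)$, with $\omega=1$ on $I^d$. Then $f=\omega\cdot(f_1-f_2)$ belongs to $Z_N$. The numbers $\phi(k)$, $k<M$, are equally spaced, so
$$\|f\|_K^2\le C(bM)^{2m}\sum|c_{ij}|^2 .$$

Suppose that $M/b$ exceeds a large constant. On $I$ the function $f_2$ has mean zero, and $\phi\lfloor My\rfloor$ runs once through a shifted grid of mesh $p^2/M$ in $[0,1)$. The Riemann sums of $\beta^2$ that occur are at least $\|\beta\|^2/2$. Hence
$$\|f\|^2\ge c\int_I|f_2|^2\ge c\sum|c_{ij}|^2 .$$

Thus $\mu_{b^2}\ge c(b^2N)^{-m}$, which gives the bound for $\nu\le c_0N$ with some $c_0>0$. For $c_0N<\nu\le N$, use $\mu_\nu\ge\lambda_{2N}\ge cN^{-2m}$. ∎

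## 3. Upper bounds in tensor product spaces.

We now write points as $(x,y)$ with $y\in[0,1]^{d-1}$, and put $\phi=(\phi_{p_i})_i$ and $e(t)=e^{2\pi it}$. Passing to complex functions does not change $\mu_\nu$.

Let $\mathcal D$ be the set of positive integers composed of the primes $p_i$. Let $\Lambda$ be the set of rationals $\theta$ whose denominator $q(\theta)$ lies in $\mathcal D$. For $q=\prod p_i^{j_i}$, the cube splits into $q$ half-open boxes with sides $p_i^{-j_i}$. We label them by residues mod $q$, so that $\phi(n)$ lies in box $n$. If $q\theta\in\mathbb Z$, let $\chi_\theta=e(n\theta)$ on box $n$.

The functions $\chi_\theta$, $\theta\in\Lambda/\mathbb Z$, form an orthonormal basis, the $p$-adic system of Hellekalek [7]. Levin [9] has combined such expansions with Diophantine estimates in studying the discrepancy of Halton points.

Fix $s=3/4$. For $f=\sum a_\theta(x)\chi_\theta(y)$ put
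$$[f]^2=\sum_{\theta\bmod1}q(\theta)^{2s}\|a_\theta\|_{W_2^s}^2 .$$
In one variable, the component of $h$ with denominator $p^j$ has norm at most $\|h\|$ and at most $Cp^{-j}\|h\|_{W_2^1}$. Real interpolation and tensor products give $[f]\le C\|f\|_{\otimes W_2^s}$. The spaces $\otimes W_2^t$, $0\le t\le m$, form a Hilbert scale, so
$$[f]\le C\|f\|^{1-s/m}\|f\|_K^{s/m}. \tag{3.1}$$

We first let $x$ range over the line, where we use the norm $\|a\|_{W_2^s}^2=\int(1+|\alpha|)^{2s}|\hat a(\alpha)|^2d\alpha$. For $X>0$ and a unit interval $I\subset[0,\infty)$, let $Z(X,I)$ consist of the continuous functions $g$ on $\mathbb R\times[0,1]^{d-1}$ such that
$$g=0\ \text{ for }x\notin I,\qquad [g]<\infty,\qquad g(n/X,\phi(n))=0\ \text{ for }n\ge0 .$$

*Proposition. Let $L\ge1/2$ and $\mathcal L=\log4L$. There is a subspace of $Z(X,I)$ of codimension at most $CL^2\mathcal L^C$ on which*
$$\|g\|^2\le C\mathcal L^{d-1}(L^2X)^{-s}[g]^2 .$$
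*For $L=1/2$ the inequality holds on the whole space.*

Put $Y=L\sqrt X$, and assume for now that $L\le\sqrt X$. For $g=\sum a_\theta\chi_\theta\in Z(X,I)$, $\theta\in\Lambda$ and $\xi\in\mathbb R$, define
$$t_\theta(\xi)=\hat a_\theta(X(\xi-\theta)),\qquad\ell_\theta(\xi)=q(\theta)(1+X|\xi-\theta|).$$
Then
$$\|g\|^2=X\int_0^1\sum_{\theta\in\Lambda}|t_\theta|^2,\qquad[g]^2=X\int_0^1\sum_{\theta\in\Lambda}\ell_\theta^{2s}|t_\theta|^2. \tag{3.2}$$

Since $\sum_{q\in\mathcal D}q^{1-2s}<\infty$, we have $\sum_{\theta\bmod1}\|\hat a_\theta\|_{L_1}<\infty$. The series for $g$ thus converges absolutely. Its sum is $g$, because the partial sums over $q\theta\in\mathbb Z$ are box averages. The Fourier coefficients of the periodic function $\sum_\theta t_\theta$ are the numbers $X^{-1}\sum_{\theta\bmod1}a_\theta(n/X)e(n\theta)$, and these vanish. Therefore
$$\sum_{\theta\in\Lambda}t_\theta(\xi)=0\quad\text{a.e.} \tag{3.3}$$

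Call $\theta$ *low* at $\xi$ if $\ell_\theta(\xi)\le Y$. Say that $\theta\ne\theta'$ *collide at level $L$* if both are low at some $\xi$. If their denominators are $q\ge q'$, then $|\theta-\theta'|\le2Y/(q'X)$. The number $t=qq'(\theta-\theta')$ is a nonzero multiple of $\gcd(q,q')$, so
$$\gcd(q,q')\le|t|\le 2Yq/X\le2L^2,\qquad\frac{\sqrt X}{2L}\le q\le L\sqrt X. \tag{3.4}$$
Let $\Theta\subset\Lambda/\mathbb Z$ be the set of $\theta$ that collide with a partner whose denominator is no larger. It is empty when $L=1/2$.

*Lemma 1. For any $L\ge1/2$, at most $C(1+Y/X)\mathcal L^{d-1}$ frequencies are low at a given $\xi$. If $X$ is large and $L\le X^{1/(8d)}$, at most $d$ are.*

*Proof.* Consider the second assertion. By (3.4), all low frequencies but one have denominators at least $\sqrt X/(2L)$. Each of these denominators contains a prime power exceeding $2L^2$. By the bound on the gcd, the corresponding primes are distinct, and there are only $d-1$ primes.

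In the remaining cases there are $O(\mathcal L^{d-1})$ denominators $q\le Y$. Each contributes at most $1+2Y/X$ low frequencies. ∎

*Lemma 2. Let $\mathcal I\subset\Lambda/\mathbb Z$ be the set of frequencies with no collision at level $L\le\sqrt X$. Then*
$$\sum_{\theta\in\mathcal I}\|a_\theta\|^2\le C\mathcal L^{d-1}Y^{-2s}[g]^2,\qquad\|g\|^2\le C\mathcal L^{d-1}\Big(Y^{-2s}[g]^2+\sum_{\theta\in\Theta}\|a_\theta\|^2\Big).$$

*Proof.* Apply Lemma 1 at the levels $2^kL$ and sum, using $2s>1$ and $Y\le X$. The Cauchy–Schwarz inequality then gives
$$\Big(\sum_{\ell_\theta>Y}|t_\theta|\Big)^2\le C\mathcal L^{d-1}Y^{-2s}\sum_\theta\ell_\theta^{2s}|t_\theta|^2. \tag{3.5}$$
By (3.3), the squared modulus of the sum of the low terms has the same bound.

A low frequency in $\mathcal I$ is the only low frequency at that $\xi$. In general, at most one low frequency lies outside $\Theta$, and there are $O(\mathcal L^{d-1})$ others. Integrating by (3.2) proves both inequalities. ∎

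When $d\ge3$, simply counting $\Theta$ would cost a power of $\log X$. The next two lemmas show that most of $\Theta$ carries little mass, because $g$ is continuous.

We use the following consequence of the subspace theorem, due to Evertse [5, Corollary 1]. For nonzero $z\in\Lambda$, let $z^*$ be the numerator of $|z|$ with all factors $p_i$ removed. If nonzero integers $n_0,\dots,n_k$ have gcd $1$, sum zero and no vanishing proper subsum, then for every $\epsilon>0$
$$\prod_j n_j^*\ge c_{\epsilon,k}H^{1-\epsilon},\qquad H=\max_j|n_j|. \tag{3.6}$$
The constant is ineffective. The bound for $\mu_1$ does not use (3.6).

Write $\bar q$ for the largest prime power dividing $q$, with $\bar1=1$.

*Lemma 3. Let $2\le R\le\sqrt X$. Let $\theta,\theta'$ collide at level $R$, with denominators $q\ge q'$, and let $\bar q>1$ be a power of $p$. Let $0\ne u\in\mathbb Z[1/p]$ satisfy $|u|\le R$ and $q(u)\le R$. Suppose that $\vartheta=\theta+u/\bar q$ has a collision at level $R$ and that $\bar q$ divides $q(\vartheta)$. Then $qq'/\bar q\le R^A$, where $A\ge4$ depends only on the primes.*

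*Proof.* We have $\bar q\ge(\sqrt X/(2R))^{1/(d-1)}$ and $qq'\le R^2X$. Thus any bound
$$\bar q\le R^CX^{1/(4d)} \tag{3.7}$$
implies $X\le R^{C'}$ and finishes the proof. We may therefore assume $\bar q>2R^2$.

Let $\vartheta$ collide with $\vartheta'$. The numbers
$$z_0=\theta'-\vartheta',\qquad z_1=\theta-\theta',\qquad z_2=\vartheta'-\vartheta,\qquad z_3=u/\bar q$$
have sum zero. By (3.4), $z_j^*\le2R^2$ for $j=1,2,3$, and the powers of $p$ in $q'$ and $q(\vartheta')$ are at most $2R^2$. So the $p$-adic absolute values satisfy
$$|z_0|_p\le2R^2,\qquad|z_j|_p\ge\bar q/R\quad(j=1,2,3).$$

If $z_0\ne0$, take a minimal vanishing subsum containing $z_0$ and scale it to coprime integers $n_j$. Then $H\le X^C$ and $n_j^*\le z_j^*$. Moreover $n_0$ is divisible by a power of $p$ of size at least $\bar q/(2R^3)$, so $n_0^*\le2R^3H/\bar q$. Now (3.6) gives $\bar q\le C_\epsilon R^9H^\epsilon$. For small $\epsilon$ this is (3.7).

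If $z_0=0$, apply (3.6) to $z_1+z_2+z_3=0$ with $\epsilon=1/2$. It gives $H\le CR^{12}$, and
$$\frac{qq'}{2R^3\bar q}\le\Big|\frac{z_3}{z_1}\Big|\le H .\qquad∎$$

Put $R=(4L)^7$. Let $\Theta_1$ consist of those $\theta\in\Theta$ with a partner at level $L$ satisfying $q'\le q$ and $qq'/\bar q\le R^A$. Let $\Theta_2=\Theta\setminus\Theta_1$.

*Lemma 4.* $\sum_{\theta\in\Theta_2}\|a_\theta\|^2\le CY^{-2s}[g]^2$.

*Proof.* If $R>\sqrt X$, then $qq'\le R^4$ in every collision and $\Theta_2$ is empty. So let $R\le\sqrt X$. It suffices to treat those $\theta$ for which $\bar q$ is a power of one given prime $p$.

Write $\theta=\theta_\circ+\theta_p$ with $\theta_p\in\mathbb Z[1/p]$ and $p\nmid q(\theta_\circ)$. Fix $x$, and take the $\theta_\circ$-coefficient of $g$ in the coordinates belonging to the other primes. This leaves a continuous function $h$ on $[0,1]$. Extend $\phi_p$ to negative integers through their $p$-adic digits. Taking limits of interval averages gives
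$$h(\phi_p(n))=\sum_{\vartheta\in\mathbb Z[1/p]/\mathbb Z}a_{\theta_\circ+\vartheta}(x)\,e(n\vartheta),\qquad n\in\mathbb Z .$$

Put $S=(p+1)\bar q/p$. For $\bar q/p\le n<\bar q$, the digits of $n$ and $n-S$ give the two expansions of the same real number. Hence $h(\phi_p(n))-h(\phi_p(n-S))=0$.

Fix $w\in C_c^\infty(1/2,1)$ with integral $1$, and let $\Omega(u)=\int w(t)e(ut)\,dt$. Multiply the last identity by $w(n/\bar q)e(-n\theta_p)$ and sum over $n$. Poisson summation yields
$$\sum_{u\in\mathbb Z[1/p]}\Omega(u)\big(1-e(-S(\theta_p+u/\bar q))\big)\,a_{\theta+u/\bar q}=0 .$$
The middle factor has modulus at least $2\sin(\pi/p)$ at $u=0$. It vanishes unless $\bar q$ divides $q(\theta+u/\bar q)$. Call $u\ne0$ admissible if this divisibility holds. Then
$$\|a_\theta\|\le C\sum_{u\text{ admissible}}(1+|u|)^{-2}\|a_{\theta+u/\bar q}\|. \tag{3.8}$$

Group the terms by $k=\lfloor u\rfloor$ and $r=q(u)$. A group has at most $r$ values of $u$, and in it $\vartheta=\theta+u/\bar q$ has denominator $qr$. Within a group, $\vartheta$ mod $1$ determines $q$, then $u$, then $\theta$ mod $1$. So the group contributes to the $\ell_2$ norm over $\theta$ of (3.8) at most
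$$C(1+|k|)^{-2}r^{1/2}\Big(\sum_\vartheta\|a_\vartheta\|^2\Big)^{1/2},$$
where the sum is over the distinct frequencies that occur.

By (3.4), the last factor is always at most $(r\sqrt X/(2L))^{-s}[g]$. If $|k|+1\le R$ and $r\le R$, Lemma 3 shows that none of these $\vartheta$ has a collision at level $R$. Lemma 2 then bounds the last factor by $C(\log R)^d(R\sqrt X)^{-s}[g]$. Summing over $k$ and over the powers $r$ of $p$, we get
$$CR^{-1/4}\big(L^{3/4}+(\log R)^d\big)X^{-s/2}[g]\le CY^{-s}[g].\qquad∎$$

*Proof of the Proposition.* For each $\theta\in\Theta_1$ with denominator $q$, require $a_\theta$ to have mean zero on each of $\lceil Y/q\rceil$ equal subintervals of $I$. The fractional Poincaré inequality gives
$$\|a_\theta\|\le C(q/Y)^s\|a_\theta\|_{W_2^s}.$$
Lemmas 2 and 4 now give the asserted estimate.

It remains to count the conditions. Fix $q$ and $q'$. Each value of $t$ in (3.4) is a nonzero multiple of $\gcd(q,q')$ and arises from at most $\gcd(q,q')$ classes $\theta$. So there are at most $4Yq/X$ classes, and at most $8L^2$ conditions. In $\Theta_1$ both $q'$ and $q/\bar q$ are at most $R^A$, and (3.4) then leaves $O(\mathcal L)$ choices of $\bar q$. There are thus $O(\mathcal L^C)$ pairs $(q,q')$.

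Finally, if $L>\sqrt X$, impose the mean zero conditions on every $\theta$ with $q(\theta)\le Y$. Since $Y<L^2$, there are $O(L^2\mathcal L^{d-1})$ conditions, and none when $L=1/2$. The estimate follows directly. ∎

*Proof of the upper bound in Theorem 1.* Let $\omega\in C_c^\infty(0,1)$ equal $1$ on $[1/4,3/4]$. For $f\in Z_N$ and $j\ge0$, put
$$g_j^-(x,y)=\omega(x)f(2^{-j}x,y),\qquad g_j^+(x,y)=\omega(2^j-x)f(2^{-j}x,y).$$
These belong to spaces $Z(2^{-j}N,I)$, and $[g_j^\pm]\le C[f]$ uniformly in $j$. Indeed, for $s>1/2$ the dilation does not increase the Slobodeckij seminorm, and the $W_2^s$ norm controls the supremum.

Apply the Proposition to $g_j^\pm$ at level $L_j=\max(1/2,2^{-j/12}L)$. This imposes $O(L^2\mathcal L^C)$ linear conditions on $f$ in all, and none if $L=1/2$. Under these conditions,
$$\|f\|^2\le\sum_{j,\pm}2^{-j}\|g_j^\pm\|^2\le C\mathcal L^{d-1}(L^2N)^{-s}[f]^2\sum_j2^{-j/8}. \tag{3.9}$$
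By (3.1), $\|f\|^2\le C\mathcal L^C(L^2N)^{-m}\|f\|_K^2$. Take $L=1/2$ for bounded $\nu$, and $L^2=c\nu(\log2\nu)^{-C}$ otherwise. The min-max principle gives the bound for $\mu_\nu$. For $m\ge2$ it is summable in $\nu$, which gives the bound for $J$. ∎

## 4. The limiting surface.

We turn to Theorem 2, so that $d=2$ and $\Lambda=\mathbb Z[1/p]$. Write $F'(u,v)=F(v,u)$. The functions
$$E_\zeta(u,v)=e(\zeta u)\chi_\zeta(v),\qquad\zeta\in\Lambda,$$
form an orthonormal basis on the square, and $E_\zeta(1,v)=E_\zeta(0,v^+)$. Hence $\partial_u$ is diagonal in this basis, with eigenvalues $2\pi i\zeta$. The same holds for $\partial_v$ in the basis $E_\zeta'$.

The domain of (1.1) contains the mean zero functions in $C_c^\infty((0,1)^2)$ and embeds in $W_2^1((0,1)^2)$. Its spectrum is therefore discrete. It is positive because $\partial_uF=0$ only for constants, and it is continuous in $\gamma$ by min-max. Composition with the baker's map $(u,v)\mapsto(\{pu\},(v+\lfloor pu\rfloor)/p)$ sends $E_\zeta$ to $E_{p\zeta}$ and $E'_\zeta$ to $E'_{\zeta/p}$. This proves $\sigma_k(p^2\gamma)=\sigma_k(\gamma)$.

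With $M,M'$ as in Section 2, it is enough to prove $N^m\mu_\nu\to\tau_\nu(\gamma)$ along sequences with $N/M^2\to\gamma$.

Let $\psi_i$ be the real orthonormal eigenfunctions of $Q$. For $\Phi=\sum\psi_i(x)\psi_j(y)F_{ij}(u,v)$ with $\int F_{ij}=0$, put
$$\mathcal E(\Phi)=\sum_{i,j}\Big(\frac{\gamma^m}{\kappa_j}\|\partial_u^mF_{ij}\|^2+\frac{\gamma^{-m}}{\kappa_i}\|\partial_v^mF_{ij}\|^2\Big).$$
The max-min values of $2\|\Phi\|^2/\mathcal E(\Phi)$ are the $\tau_\nu(\gamma)$. The largest occurs at $i=j=1$ and equals $2\kappa_1/\sigma_1(\gamma)$. We compare this quotient with the one on $Z_N$ by two-scale convergence, a method from homogenization [1].

**From the surface to the design.** For $F$ in the domain of (1.1), define
$$A_MF(t)=M\int_t^{t+1/M}\sum_{\zeta\in M^{-1}\mathbb Z}\langle F,E_\zeta\rangle\,e(\zeta t')\,dt'.$$
Projection onto the $E_\zeta$ with $M\zeta\in\mathbb Z$ averages $F$ in $v$ over the intervals $[\phi(k),\phi(k)+1/M)$, $k<M$. On such an interval $E_\zeta=e(\zeta(k+u))$. So for $k,l<M$, the value $A_MF(k+\phi(l))$ is the mean of $F$ over the square of side $1/M$ with lower left corner $(\phi(l),\phi(k))$. The value $A_MF'(l+\phi(k))$ is the same mean.

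By (2.1), every finite sum $\Phi$ with $\mathcal E(\Phi)<\infty$ therefore gives an element of $Z_N$:
$$f_N=\sum_{i,j}\psi_i(x)\psi_j(y)\big(A_MF_{ij}(M'x)-A_MF'_{ij}(My)\big).$$
We claim that
$$\|f_N\|^2\to2\|\Phi\|^2,\qquad N^{-m}\|f_N\|_K^2\to\mathcal E(\Phi). \tag{4.1}$$

Restrict the series to a large fixed finite set of $\zeta$. This changes $f_N$ by at most $\epsilon$ in $L_2$ and $\epsilon N^{m/2}$ in $H_K$, uniformly in $N$. Here we use Parseval's identity on $[0,M]$ and the boundedness of multiplication by $\psi_i$ on $L_2$ and $W_2^m$.

What remains is a finite combination of the functions
$$\psi_i(x)\psi_j(y)e(\zeta M'x),\qquad\psi_i(x)\psi_j(y)e(\zeta My),\qquad\zeta\ne0,$$
with coefficients tending to $\langle F_{ij},E_\zeta\rangle$ and $-\langle F_{ij},E'_\zeta\rangle$. These functions are asymptotically orthonormal in $L_2$. They are also asymptotically orthogonal for $N^{-m}\langle\cdot,\cdot\rangle_K$, with squared norms tending to
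$$\gamma^m(2\pi\zeta)^{2m}/\kappa_j\qquad\text{and}\qquad\gamma^{-m}(2\pi\zeta)^{2m}/\kappa_i .$$
To see this, use Leibniz's rule when both factors in a variable oscillate, noting that $B$ contributes only $O(M^{2m-2})$. Otherwise use $\langle h,\psi_i\rangle_Q=\langle h,\psi_i\rangle/\kappa_i$.

This proves (4.1). Hence $\liminf N^m\mu_\nu\ge\tau_\nu(\gamma)$.

**From the design to the surface.** Put $\Delta_\zeta(x,y)=e(\zeta M'x)-\chi_{\zeta/M}(y)$. Splitting the digits of $y$ as in (2.1) gives
$$\chi_{\zeta/M}(y)=E_\zeta(\phi\lfloor My\rfloor,\{My\}),\qquad e(\zeta My)=E'_\zeta(\phi\lfloor My\rfloor,\{My\}). \tag{4.2}$$
The sequence $\phi(l)$ is uniformly distributed. So $G(\phi\lfloor My\rfloor,\{My\})$ tends weak-star to $\int G$ whenever $G(u,v)$ is a product of Riemann integrable functions of $u$ and of $v$.

We also use Bessel's inequality in the following form. If $r_Ne(-\zeta M'x)\rightharpoonup b_\zeta$ for all $\zeta\ne0$, then $\sum\|b_\zeta\|^2\le\liminf\|r_N\|^2$. The same holds with $My$ in place of $M'x$.

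*Lemma 5. Let $f_N\in Z_N$ with $\|f_N\|_K^2=O(N^m)$. Suppose that $f_Ne(-\zeta M'x)\rightharpoonup c_\zeta$ in $L_2(T)$ for each $\zeta\ne0$, and put $\Phi=\sum_{\zeta\ne0}c_\zeta(x,y)E_\zeta(u,v)$. Then*
$$\|f_N\|^2\to2\|\Phi\|^2,\qquad f_Ne(-\zeta My)\rightharpoonup-\iint\Phi\,\overline{E'_\zeta}\,du\,dv\quad(\zeta\ne0), \tag{4.3}$$
*and $\mathcal E(\Phi)\le\liminf N^{-m}\|f_N\|_K^2$.*

*Proof.* Theorem 1 and (3.1) give $\|f_N\|=O(1)$ and $[f_N]=O(N^{s/2})$. Fix $\epsilon>0$. The terms with large $j$ in (3.9), taken with $L=1/2$, bound the mass of $f_N$ near $x=0$ and $x=1$. So there is a fixed cutoff $\omega\in C_c^\infty(0,1)$ such that $g=\omega(x)f_N$ is within $\epsilon$ of $f_N$. We have $g\in Z(N,[0,1])$ and $[g]=O(N^{s/2})$.

Fix a large $L$. For large $N$, Lemma 1 allows at most two low frequencies at each $\xi$. Where there are two, say $\theta,\theta'$ with denominators $q\ge q'$, keep $t_\theta$ and replace $t_{\theta'}$ by $-t_\theta$. Replace all other terms, at every $\xi$, by zero. By (3.2), (3.3) and (3.5), this changes $g$ by at most $\epsilon$ in $L_2$ if $L$ is large enough.

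Since there is only one prime, (3.4) gives $q'\le2L^2$. The number $\zeta=M(\theta-\theta')$ satisfies $0<|\zeta|\le2pL$ and $q(\zeta)\le L$. Also $N|\xi-\theta|\le Y/q\le2L^2$. Thus the modified function is a sum, over a fixed finite set of pairs $(\theta',\zeta)$, of terms
$$h(x)\chi_{\theta'}(y)\Delta_\zeta(x,y).$$
Each $h$ is bounded in $L_2(\mathbb R)$ and has spectrum in $[-2L^2,2L^2]$. Such functions are precompact in $L_2[0,1]$.

Every subsequence therefore has a further one along which $f_N$ is within $3\epsilon$ of a finite sum $\sum b_\zeta\Delta_\zeta$, with $b_\zeta\in L_2(T)$ independent of $N$. By (4.2), this sum satisfies (4.3) with $\Psi=\sum b_\zeta E_\zeta$ in place of $\Phi$. Bessel's inequality gives $\|\Phi-\Psi\|\le3\epsilon$. Since $\epsilon$ is arbitrary, (4.3) follows.

For the last assertion, put $h_j(x)=\int f_N\psi_j(y)\,dy$ and $\tilde h_i(y)=\int f_N\psi_i(x)\,dx$. Expansion in the basis $\psi_i\otimes\psi_j$ shows that for fixed $r$,
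$$\|f_N\|_K^2\ge\sum_{j\le r}\frac{\|h_j\|_Q^2}{\kappa_j}+\sum_{i\le r}\frac{\|\tilde h_i\|_Q^2}{\kappa_i}-C_r\|f_N\|^2 .$$
Since $|B(h,h)|\le\epsilon\|h^{(m)}\|^2+C_\epsilon\|h\|^2$, we have $\|h_j\|_Q^2=\|h_j^{(m)}\|^2+o(N^m)$. Integration by parts against test functions gives
$$M'^{-m}h_j^{(m)}(x)\,e(-\zeta M'x)\rightharpoonup(2\pi i\zeta)^m\int c_\zeta(x,y)\psi_j(y)\,dy .$$
By Bessel's inequality,
$$\liminf N^{-m}\|h_j\|_Q^2\ge\gamma^m\sum_i\|\partial_u^mF_{ij}\|^2 .$$
In the same way, (4.3) gives $\liminf N^{-m}\|\tilde h_i\|_Q^2\ge\gamma^{-m}\sum_j\|\partial_v^mF_{ij}\|^2$. Now let $r\to\infty$. ∎

*End of the proof of Theorem 2.* Let $\mu>0$ be a limit point of $N^m\mu_\nu$. Take the first $\nu$ eigenfunctions in $Z_N$, orthonormal for $N^{-m}\langle\cdot,\cdot\rangle_K$. Pass to a subsequence on which $N^m\mu_\nu\to\mu$ and all their weak limits $c_\zeta$ exist.

Apply Lemma 5 to the combination with coefficient vector $a\in\mathbb C^\nu$. The limit $\Phi_a$ is linear in $a$, and
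$$2\|\Phi_a\|^2\ge\mu|a|^2\ge\mu\,\mathcal E(\Phi_a).$$
The $\Phi_a$ thus form a $\nu$-dimensional space, so $\mu\le\tau_\nu(\gamma)$. This proves the convergence of each eigenvalue. For $m\ge2$, Theorem 1 supplies a summable majorant for $N^m\mu_\nu$, and the statement about $J$ follows by dominated convergence. ∎

## 5. Optimal quadrature.

Let $\eta=K1$ be the representer of integration. Then $\|\eta-P_N\eta\|_K$ is the error of the best quadrature formula on $T_N$. It equals the supremum of $|\int f|$ over the unit ball of $Z_N$.

*Theorem 3. If $H_Q$ is all of $W_2^m[0,1]$ and $d\ge2$, then for large $N$*
$$cN^{-m-1}\le\|\eta-P_N\eta\|_K^2\le CN^{-m-1}(\log N)^{2d-2}.$$

For $m\ge2$, the function $\eta$ is thus an explicit counterexample to the conjecture in [10].

*Proof.* The discrepancy of $T_N$ is $D_N=O(N^{-1}\log^{d-1}N)$, see Halton [6]. For $f\in Z_N$, the Koksma–Hlawka inequality and Theorem 1 give
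$$\Big|\int f\Big|\le CD_N\|f\|_{\otimes W_2^1}\le CD_N\|f\|^{1-1/m}\|f\|_K^{1/m}\le CD_NN^{-(m-1)/2}\|f\|_K .$$

For the lower bound we use the notation of Section 2. Choose nonnegative $a\in C_c^\infty(0,1)$ and $b\in C_c^\infty(0,1/p)$, each with integral $1$. In (2.2) take $F(u,v)=a(u)(b(v)-b(v-1/p))$, and put $f=(1-x)(f_1-f_2)$. Then $f\in Z_N$ and $\|f\|_K\le CN^{m/2}$. Since $\int f_2=0$,
$$\int_Tf=\int_0^1G(x)\,dx,\qquad G(x)=\int_0^xf_1 .$$

For $k$ divisible by $p$, the bumps of $f_1$ on the $k$th and $(k+1)$st intervals of length $1/M'$ have amplitudes $b(\phi(k))$ and $-b(\phi(k))$. All other amplitudes vanish. Hence $G\ge0$, and each such pair lying in $[0,1]$ contributes $b(\phi(k))/M'^2$ to its integral. Uniform distribution gives $\int_Tf\ge c/M'\ge cN^{-1/2}$. ∎
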